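# Learning Recursive Theories with Any Fixed Number of One-Variable, One-Antecedent Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Frazier and Page showed that two-clause definite theories over unary symbols are learnable from equivalence queries, however deeply their terms are nested. We prove a corresponding result for every fixed number of rules. Theories with at most one variable per clause, one antecedent per rule, a fixed number of rules, and any number of facts can be identified in polynomial time from equivalence queries alone. The conjectures are definite clause theories from a larger class. Arities, term depth, mutual recursion and unobserved predicates are unrestricted. The proof shows that the parts of such a theory that no example reveals can affect the revealed parts in only polynomially many ways. Allowing two variables (with 20 rules and one fact) or two antecedents (with 15 rules and unboundedly many facts) makes prediction as hard as predicting Boolean formulas, and hence cryptographically hard.

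## 1. Introduction

A central question of inductive logic programming is which recursive definite clause theories can be learned efficiently from examples alone. Frazier and Page [1993] gave one of the first answers. Their class $\mathcal H_1$ allows one base atom and one recursive clause, built from unary symbols nested to any depth. They learn it by assembling the target from substrings of two examples, and they adapt the method to two-clause theories of fixed predicate arity. They offered these techniques as a starting point for more complex classes.

With several rules, the target cannot in general be assembled from examples. One rule may write a long term that other rules consume, so that most of the theory never appears in an example. The unseen part still decides which examples are positive. For instance, suppose that only $p$ is observed in

$$r(0),\qquad r(x)\to r(s^a(x)),\qquad r(x)\to r(s^b(x)),\qquad r(s^d(x))\to p(x).$$

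Then $p(s^k(0))$ is positive exactly when $k+d$ is a sum of $a$'s and $b$'s. Here the hidden information consists of three integers, which a learner can guess. Over a larger signature it consists of arbitrary terms, and there are exponentially many of those.

This paper shows that the obstacle can be overcome for any fixed number $m$ of rules, provided that clauses have at most one variable and one antecedent. We call this class $\mathcal R_m$. Up to equivalence, $\mathcal R_1$ contains $\mathcal H_1$, and every regular language is expressible in some $\mathcal R_m$.

Section 2 gives the model. Section 3 proves the combinatorial theorem behind the algorithm: the possible effects of a fixed number of hidden words can be listed in polynomial time. Section 4 deduces that $\mathcal R_m$ is learnable from equivalence queries in terms of a larger class of theories, and so is pac-predictable. Section 5 shows that a second variable or a second antecedent makes prediction as hard as predicting Boolean formulas. Assuming that formulas are unpredictable, this classifies theories with a fixed number $m\ge20$ of rules and any number of facts according to their numbers of variables and antecedents. Section 6 discusses related work and the questions left open.

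## 2. The Model

Theories are written over a finite signature that contains a constant. Symbols may have any arities. A *fact* is a definite clause without antecedents, and it may contain variables. Every other definite clause is a *rule*. The *size* of an expression is its number of symbol occurrences.

Let $\mathcal R^{\nu,\alpha}_m$ be the class of theories with at most $\nu$ distinct variables per clause, at most $\alpha$ antecedents per rule, at most $m$ rules, and any number of facts. A variable may occur any number of times in its clause. We write $\mathcal R_m$ for $\mathcal R^{1,1}_m$.

Some of the predicates, possibly all, are designated *observable*. An example is a ground atom with an observable predicate. It is positive if it lies in the least Herbrand model of the target. In an *equivalence query* the learner conjectures a theory. It is either told that the conjecture classifies all examples correctly or given a misclassified example. The learner runs in *polynomial time* if, at every point, its time so far is polynomial in the size $n$ of the target and the size $N$ of the largest counterexample received.

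Our conjectures are *ascending* theories. These have at most one variable per clause, and each rule has the form $q(x)\to A$, where $q$ is unobservable and $x$ occurs in $A$. In a proof of an example from such a theory, $x$ is bound only to subterms of the example. Ascending theories therefore classify examples in polynomial time. Polynomial-time learning in terms of them implies pac-predictability [Angluin, 1988].

For negative results we use a special case of the reductions of Pitt and Warmuth [1990].

**Fact 1** *Suppose that assignments $\xi\in\{0,1\}^d$ can be mapped to examples in time polynomial in $d$ and a parameter $s$. Suppose also that, for every Boolean formula $f$ of size at most $s$, some theory in $\mathcal C$ of size polynomial in $d$ and $s$ classifies the image of each $\xi$ as $f(\xi)$. If $\mathcal C$ is pac-predictable, then so are Boolean formulas.*

A predictor for Boolean formulas would yield randomized polynomial-time algorithms for inverting RSA and factoring Blum integers [Kearns and Valiant, 1994].

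## 3. Words with Hidden Prefixes

In Section 4 the atoms of a theory become words, and chaining two clauses cancels one word from the front of another. We first study this operation by itself.

**Definition 2** *A* quotient system *consists of words $W_1,\dots,W_h$, a set of $\ell$ labels, some of them* initial, *and a set $\Delta$ of triples of labels. Each label $a$ has one of the words as its* host, *written $W_a$. If $(a,b,c)\in\Delta$, then $b$ and $c$ have the same host. The* closure *$X$ is the least set of pairs that contains $(W_a,a)$ for every initial $a$ and satisfies*

$$(u,a)\in X,\quad (uv,b)\in X,\quad (a,b,c)\in\Delta\quad\Longrightarrow\quad (v,c)\in X. \tag{1}$$

If $(v,a)\in X$, then $v$ is a suffix of $W_a$. More generally, a label used as a subscript stands for the index of its host.

Suppose that we know the labels, their host indices, $\Delta$, and a bound $n\ge2$ with $|W_i|<n$ for all $i$. Of each word $W_i$ we know only a suffix $V_i$, which may be empty. We want to find

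$$X_V=\{(v,a)\in X:\ v\text{ is a suffix of }V_a\}.$$

There are exponentially many sets of this form. We show that only polynomially many can occur. The plan is to extend each $V_i$ to the left, by a guess with few alternatives, up to a point across which only $O(\log n)$ bits of information pass.

**Repetitions.** Positions start at 0, and $W[i:j]$ is the factor of $W$ on positions $[i,j)$. A word is *primitive* if it is nonempty and not a power of a shorter word. A word with periods $\pi,\pi'$ and length at least $\pi+\pi'$ also has period $\gcd(\pi,\pi')$ [Fine and Wilf, 1965].

A *run* of period $\pi$ is an interval of at least $2\pi$ positions whose factor has least period $\pi$, and which cannot be extended on either side with that period. An occurrence of $u^j$, with $u$ primitive and $j\ge2$, lies in a run of period $|u|$. The Fine–Wilf theorem has the following standard consequence.

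(F) *Distinct runs of periods $\pi$ and $\pi'$ share fewer than $\pi+\pi'$ positions.*

The next lemma and its argument come from string matching [Galil and Seiferas, 1983; Crochemore and Rytter, 1995]. The exponent 13 is chosen for later convenience.

**Lemma 3** *Let $\rho$ be primitive. Among the first $|\rho|$ positions of the infinite word $\rho^\omega$ there is one at which no word $u^{13}$ with $0<|u|<|\rho|$ begins.*

**Proof:** Otherwise, by periodicity, such a power begins at every position. Let $u$ be the shortest choice at position $i$. It is primitive. Let $u'$ be the shortest choice at $i+|u|$, where $u^{12}$ also begins.

If $|u'|<|u|$, then Fine–Wilf and the primitivity of $u$ give $13|u'|<|u|+|u'|$. Then $u'^{13}$ is a prefix of $u^2$ and begins at $i$, contrary to the choice of $u$. So $|u'|\ge|u|$.

On iterating this step, the length eventually becomes constant, and from then on the same word repeats. Thus a tail of $\rho^\omega$ has a period smaller than $|\rho|$. By Fine–Wilf, $\rho$ is not primitive. □

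**Familiar words.** Call a word *familiar* if it is a factor of some $V_i$, or a factor of $r^\omega$ where $r^2$ is a nonempty factor of some $V_i$. Factors of familiar words are familiar. A familiar word is specified by an index, a starting position, a period and a length. So there are $O(hn^3)$ of length at most $n$, and they are easily listed.

**Lemma 4** *If $w$ has period $\pi$ and a familiar factor of length $3\pi$, then $w$ is familiar.*

**Proof:** The factor is $u^3$ with $|u|=\pi$, and $w$ is a factor of $u^\omega$. We are done if $u^2$ occurs in some $V_i$. Otherwise $u^3$ occurs in some $r^\omega$ with $r^2$ a factor of a $V_i$. Here $|r|<2\pi$, since otherwise $u^2$ would occur in $r^2$. By Fine–Wilf, $u^3$ has period $\gcd(\pi,|r|)$. It contains a rotation of $r$, so $u^\omega$ and $r^\omega$ have the same factors. □

Let $\widehat W_i$ be $W_i$ preceded by a new letter that occurs in none of the $W_j$. Let $Z_i$ be the shortest unfamiliar suffix of $\widehat W_i$. It consists of a letter followed by a familiar word, and it ends with $V_i$. By Lemma 4, every period of $Z_i$ is at least $|Z_i|/3$. Hence, in any word, at most three occurrences of $Z_i$ contain a given position.

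**Lemma 5 (Cut Lemma)** *For each $i$ one can choose a suffix $Y_i$ of $\widehat W_i$ that ends with $Z_i$, and possibly a primitive prefix $\rho_i$ of $Y_i$, with the following properties.*

*(a) If $w$ is nonempty and $w^{13}$ is a prefix of $Y_i$, then $\rho_i$ is defined and $w$ is a power of it.*

*(b) If $\rho_i$ is defined, then $\rho_iY_i$ is not a suffix of $\widehat W_i$.*

*(c) One can mark $O(\log n)$ positions of $Y_i$ so that every factor avoiding them is familiar.*

*(d) At most one letter of $Y_i$ occurs in no $V_j$. Given that letter, $n$, and $V_1,\dots,V_h$, one can compute in time $(hn)^{O(1)}$ a list that contains $(Y_i,\rho_i)$.*

**Proof:** We drop the index $i$. A run $[s,t)$ of $\widehat W$ with period $\pi$ is *live* at position $y$ if $s\le y$ and $y+13\pi\le t$. Its *scale* is the power of two $P$ with $P/2<\pi\le P$. No run contains position 0, because the letter there is unique.

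*Construction.* Place a pointer $p$ at the first position of the suffix $Z$. Perform one round for each $P=2^{\lceil\log_2 n\rceil},\dots,2,1$.

In round $P$, look for a run $[s,t)$ of scale $P$ that is live somewhere in $[p-3P,p]$. Its period $\pi$ satisfies $3P<6\pi$, so it contains $[p,p+7\pi)$. By (F), at most one run of scale $P$ has this last property. There are three cases.

1. If no run is found, leave $p$ unchanged.
2. If $s>p-\pi$, *move* the pointer to $s-1$. This decreases $p$ by at least 1 and at most $\pi$.
3. If $s\le p-\pi$, *stop*. By Lemma 3, choose $g\in[s,s+\pi)$ so that no 13th power of a word shorter than $\pi$ begins at $g$ and lies inside the run. Put $Y=\widehat W[g:]$ and $\rho=\widehat W[g:g+\pi]$.

If no round stops, put $Y=\widehat W[p:]$ for the final $p$, and leave $\rho$ undefined.

From the beginning of round $P$ onward, the pointer moves by less than $2P$ in total. This gives an invariant.

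(I) *Once round $P$ has ended without stopping, no run of scale $P$ is live in $[p-P,p]$, for the current or any later value of $p$.*

Indeed, that interval lies in the window inspected in round $P$. The run found there, if any, now starts to the right of the pointer.

*Properties (a) and (b).* If no round stops, then by (I) no run is live at the start of $Y$. So no 13th power is a prefix of $Y$.

Suppose that round $P$ stops with run $R$ and pointer $p$. Then $g<p$, and (b) holds because $g-\pi<s$. For (a), it suffices to show that no run $R'\ne R$ is live at $g$. If $R'$ were live at $g$ with period $\pi'$, then (F) would give

$$\min(13\pi',\ p+7\pi-g)<\pi+\pi'.$$

If $\pi'\le\pi$, this forces $13\pi'<\pi+\pi'$. Then $\pi'<\pi$ and the 13th power at $g$ lies inside $R$, contrary to the choice of $g$. If $\pi'>\pi$, it forces $\pi'>6\pi+(p-g)$. Then $R'$ has a scale $P'>P$ and $g\in[p-P',p]$, contrary to (I).

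*Property (c).* Let $p_0>p_1>\dots>p_q$ be the values taken by the pointer. For $1\le j\le q$, let $R_j$ be the run that caused the $j$th move, with period $\pi_j$ and scale $P_j$. It starts at $p_j+1$ and contains $[p_{j-1},p_{j-1}+7\pi_j)$. Let $R_{q+1}$ be the stopping run, if there is one, with period $\pi_{q+1}$. Let $R_0$ be the interval of all positions after $p_0$.

The factor on $R_0$ is familiar by the choice of $Z$. For $j\ge1$, the $3\pi_j$ positions after $p_{j-1}$ lie in $R_j$. They also lie in $R_{j-1}$. This is clear for $j=1$, and for $j\ge2$ the run $R_{j-1}$ starts at $p_{j-1}+1$ and has length at least $7\pi_{j-1}>3\pi_j$. By Lemma 4 and induction, every $R_j$ carries a familiar word.

Mark $p_0,\dots,p_q$. Every unmarked stretch of $Y$ lies within one $R_j$, which proves (c). Moreover, every position of $Y$ other than $p_q$ lies in some $R_j$, which proves the first assertion of (d).

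*The list in (d).* Guess $Z$, for which there are $(hn)^{O(1)}$ choices. Guess the set $\{P_1,\dots,P_q\}$, for which there are at most $4n$. We then recover the words $\widehat W[p_j:]$ in turn.

Suppose that $\widehat W[p_{j-1}:]$ is known and $j<q$. It determines $\pi_j$, which is the only length of scale $P_j$ such that this word begins with the seventh power of a primitive word of that length. Extend the known word to the left by $\pi_j$ letters, following the period $\pi_j$. Call the result $E$, keeping the numbering of positions.

The word $E$ agrees with $\widehat W$ after $p_j$. It differs from $\widehat W$ at $p_j$, because $R_j$ cannot be extended. But in $\widehat W$ the run $R_{j+1}$ contains $[p_j,p_j+7\pi_{j+1})$. It follows that in $E$ a run of period $\pi_{j+1}$ *starts* at $p_j+1$. Its length is at least $7\pi_{j+1}-1>3P_{j+1}$.

By (F), distinct runs of scale $P_{j+1}$ and length greater than $3P_{j+1}$ start more than $P_{j+1}$ apart. The run we seek starts at one of the $\pi_j\le P_j$ positions in $(p_{j-1}-\pi_j,p_{j-1}]$. So there are at most $P_j/P_{j+1}$ choices for it. The choice determines both $p_j$ and the letter $\widehat W[p_j]=E[p_j+\pi_{j+1}]$. The number of choices over all $j<q$ is therefore at most

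$$\prod_{j<q}\frac{P_j}{P_{j+1}}\le 2n.$$

For the last move, try every distance, period and letter. For the stopping round, if any, try every $\pi$ and every distance $p_q-g$, and extend periodically. These steps contribute a further factor $(hn)^{O(1)}$. □

Call a prefix $z$ of $Y_i$ *special* if at least one of the following holds.

- (S1) $|z|\le1$.
- (S2) $z$ ends with some $Z_j$.
- (S3) For some $j$, $z$ is a suffix of $Y_j$, and in addition $\rho_i$ is undefined, or $|z|\le|\rho_i|$, or $\rho_iz$ is not a suffix of $Y_j$.

**Lemma 6** *Each $Y_i$ has $O(h\log n)$ special prefixes.*

**Proof:** Fix $j$. Since $Z_j$ is unfamiliar, each of its occurrences in $Y_i$ contains a marked position. Each position lies in at most three occurrences. So (S2) contributes $O(\log n)$ prefixes.

For (S3), list the prefixes $z_0,z_1,\dots$ of $Y_i$ that are suffixes of $Y_j$, in order of length. Each is both a prefix and a suffix of the next. Thus $z_{k+1}=wz_k$, where $|w|$ is a period of $z_{k+1}$.

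If $|z_{k+1}|\ge13|w|$, then $w$ is a power of $\rho_i$ by Lemma 5(a). In that case $|z_k|>|\rho_i|$ and $\rho_iz_k$ is a suffix of $Y_j$, so $z_k$ fails (S3) for this $j$. Otherwise $|z_{k+1}|>\frac{13}{12}|z_k|$, and this can happen only $O(\log n)$ times. □

Derivations can also enter $Y_i$ after prefixes that are not special, and there may be many of these. The following proof accounts for all of them with $O(\log n)$ additional inference rules.

**Theorem 7 (Hidden Prefix Theorem)** *Fix $h$ and $\ell$. From the labels, their host indices, $\Delta$, $n$ and $V_1,\dots,V_h$, one can compute in time $n^{O(h\ell^2)}$ a list of sets that contains $X_V$.*

**Proof:** Call a pair $(v,c)$ *short* if $v$ is a suffix of $Y_c$. We use two kinds of objects.

- A *seed* is a pair $(v,c)$ such that $Y_c=zv$ with $z$ special. It is *sound* if it lies in $X$.
- A *shortcut* is given by labels $a',c$ and a factorization $\rho_c=oy'$, where $o$ is a special prefix of $Y_c$. It is the following inference rule: for any factorization $Y_c=zv$, from $(y'z,a')$ infer $(v,c)$. It is *sound* if $X$ is closed under it.

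By Lemma 6 there are $O(h\ell^2\log n)$ seeds and shortcuts. Let $X'$ be the closure of the sound seeds under (1) and the sound shortcuts. It consists of short pairs of $X$. We claim that it contains all of them.

We use induction on derivations in $X$. Let $(v,c)\in X$ be short, and write $Y_c=zv$. If $z$ is special, the pair is a sound seed. This covers initial pairs, by (S1). So suppose that $z$ is not special, and that the pair is derived by (1) from $(u,a)$ and $(uv,b)$.

*Case 1: $(uv,b)$ is short.* Then $u$ is a suffix of $z$. The pair $(u,a)$ is also short. Otherwise $u$ would end with $Y_a$, hence with $Z_a$, and $z$ would be special. By induction both premises lie in $X'$, and so does $(v,c)$.

*Case 2: $(uv,b)$ is not short.* Then $uv=yY_c$ and $u=yz$ for a nonempty word $y$. So $z$ is a suffix of $W_a$. As (S2) fails, $z$ is a suffix of $Y_a$. As (S3) fails, $\rho=\rho_c$ is defined and $\rho z$ is a suffix of $Y_a$.

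Both $yz$ and $\rho z$ are suffixes of $\widehat W_a$. By Lemma 5(b), $y$ does not end with $\rho$. Hence $y$ is a proper suffix of $\rho$.

In the derivation of $(u,a)$, follow the second premises back to an initial pair. This gives pairs $(u_0,a_0)=(u,a),(u_1,a_1),\dots$, all with host $W_a$, such that

$$u_{j+1}=w_ju_j,\qquad (w_j,d_j)\in X,\qquad (d_j,a_{j+1},a_j)\in\Delta .$$

Let $k$ be the largest index with $|u_k|\le|\rho z|$. Write $u_k=y'z$ and $\rho=oy'$. Then $y'=w_{k-1}\cdots w_0y$.

The word $o$ is a special prefix of $Y_c$. If $u_k$ ends the chain, then $u_k=W_a$, so $|o|\le1$. Otherwise $w_ku_k$ is longer than $ou_k$, so $o$ is a suffix of $w_k$, and hence of $W_{d_k}$. Then $o$ either ends with $Z_{d_k}$ or is a suffix of $Y_{d_k}$. Since $|o|\le|\rho|$, it satisfies (S2) or (S3).

Thus $a_k$, $c$ and $\rho=oy'$ define a shortcut, and we check that it is sound. Let $Y_c=\tilde z\tilde v$ and $(y'\tilde z,a_k)\in X$. Cancelling $w_{k-1},\dots,w_0$ in turn, by the same triples as above, gives $(y\tilde z,a)\in X$. We also have $(y\tilde z\tilde v,b)=(uv,b)\in X$. So (1) gives $(\tilde v,c)\in X$, as required.

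The pair $(u_k,a_k)$ is short and has a smaller derivation, so it lies in $X'$. The shortcut now puts $(v,c)$ in $X'$. This proves the claim.

For the algorithm, note that $X_V$ is unchanged by an injective renaming of letters that fixes those in the $V_j$. So we may assume that the at most $h$ new letters in the $Y_i$ come from $h$ reserved letters. Try all choices of the pairs $(Y_i,\rho_i)$ given by Lemma 5(d), discarding those that violate the bound of Lemma 6. For each choice, try all $n^{O(h\ell^2)}$ sets of seeds and shortcuts. Compute the closure, which has at most $\ell(n+1)$ elements, and output its restriction to suffixes of the $V_i$. Since $V_i$ is a suffix of $Y_i$, the correct choices output $X_V$. □

## 4. The Class $\mathcal R_m$

**Terms as words.** Treat predicate symbols as function symbols for the moment. A *pattern* is a term or atom that contains $x$ and no other variable. Write $u(t)$ for the result of substituting $t$ for $x$ in $u$, and $uv$ for the pattern $u(v)$.

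Every pattern is uniquely a product of indecomposable patterns other than $x$, and this factorization can be computed in polynomial time [Seidl and Verma, 2008, Lemma 4 of the arXiv version]. So patterns are words whose letters are the indecomposable patterns, with $x$ as the empty word. For example, $p(f(g(x),g(x)),c)$ has the three letters $p(x,c)$, $f(x,x)$ and $g(x)$. Every suffix of a pattern is one of its subterms.

Ground terms do not factor uniquely: $f(c,c)$ is an instance of $f(x,c)$, of $f(c,x)$ and of $f(x,x)$. The following elementary properties, closely related to those in [Engelfriet, 1980], control this ambiguity. Two patterns are *incomparable* if neither is a prefix of the other.

**Lemma 8** *Let $u,v$ be patterns of size at most $n$.*

*(a) If $u(t)=u(t')$, then $t=t'$.*

*(b) If $u,v$ are incomparable, then at most one pair of ground terms satisfies $u(t)=v(t')$, and this $t$ has at most $2n$ distinct subterms.*

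*(c) For distinct ground terms $t,t'$, the pattern $u$ can be computed in polynomial time from $t,t',u(t),u(t')$.*

**Proof:** For (a), compare the subterms at a position of $x$.

For (b), let $\theta$ be a most general unifier of $u(x)$ and $v(y)$. If $\theta$ were not ground, renaming all remaining variables to $x$ would give patterns $u',v'$ with $uu'=vv'$. Then $u$ and $v$ would be comparable. So $\theta$ is ground and is the only solution. As for any most general unifier, every subterm of $\theta(x)$ is the image of a subterm of $u(x)$ or $v(y)$.

For (c), traverse $u(t)$ and $u(t')$ together from the root. Output $x$ on meeting the pair $(t,t')$. Otherwise copy the common root symbol and continue into the arguments. This is correct because a subterm of $u$ other than $x$ yields either two equal terms or a first term larger than $t$. □

**A normal form for proofs.** Let $T$ be a theory with at most one variable per clause and one antecedent per rule. Every proof from $T$ is a chain that starts at one fact. We assume only that each positive example has a proof using at most $m$ distinct rules, each any number of times. This holds for every $T\in\mathcal R_m$.

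Suppose that the two sides of a rule share no variable. If some instance of its antecedent is true, replace the rule by its consequent, and otherwise delete it. This preserves the least model and our assumption. Also add the fact $r(x)$ and the rule $r(x)\to r(x)$, for a new unobservable predicate $r$. Let $n$ now denote the size of the resulting theory. Both sides of each of its rules are patterns.

A *section* of $T$ consists of $m$ of its rules $\beta_i\to\gamma_i$, for $1\le i\le m$ and with repetition allowed, one non-ground fact $\gamma_{m+1}$, and all its ground facts. Each positive example follows from some section.

Let $G$ consist of the following expressions together with all their subterms:

- the ground facts of $T$;
- the ground terms $t$ that solve an equation $y(t)=v(t')$, where $y,v$ are incomparable suffixes of non-ground atoms of $T$.

By Lemma 8(b), $|G|=O(n^3)$.

Fix a section, and let $L_0$ be its least Herbrand model. Put $L_i=\{t:\beta_i(t)\in L_0\}$ for $1\le i\le m$, and let $L_{m+1}$ be the set of all ground terms. Call an index $i\ge1$ *full* if $L_i=L_{m+1}$.

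We attach to the section a quotient system on the $2m+1$ words $\beta_i,\gamma_j$. It has labels $A_{ij}$ with host $\beta_i$, for $1\le i\le m$ and $0\le j\le m+1$. It has labels $B_{ij}$ with host $\gamma_j$, for $0\le i\le m$ and $1\le j\le m+1$. The initial labels are the $A_{i0}$ and $B_{0j}$. The triples are

$$(B_{kj},A_{ik},A_{ij})\quad\text{and}\quad(A_{ik},B_{kj},B_{ij})$$

for $1\le i\le m$, $0\le k\le m$ and $1\le j\le m+1$. Apart from its words, this system depends only on $m$.

We identify each label with the set of words that carry it in the closure. Words in $A_{ij}$ with $j\ge1$, and words in $B_{ij}$ with $i\ge1$, are proper suffixes of atoms, so they are terms. For all ground terms $t$,

$$y\in A_{ij},\ y(t)\in L_j\ \Longrightarrow\ t\in L_i, \qquad\qquad v\in B_{ij},\ t\in L_j\ \Longrightarrow\ v(t)\in L_i. \tag{2}$$

For initial pairs this follows from the definitions. Each triple composes one implication of each kind, so (2) follows by induction.

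**Lemma 9** *Every $w\in L_0$ can be written as $w=v_1\cdots v_r(z)$, where $r\ge0$, $i_0=0$, $v_k\in B_{i_{k-1}i_k}$ for $1\le k\le r$, and $z\in L_{i_r}$, and where either $z\in G$ or $i_r$ is full.*

**Proof:** We use induction on the proof of $w$. A ground fact has this form with $r=0$. An instance of $\gamma_{m+1}$ has it with $r=1$.

Suppose that $w=\gamma_i(t)$ is derived from $\beta_i(t)=v_1\cdots v_r(z)$. Since $t\in L_i$ and $\gamma_i\in B_{0i}$, we are done if $t\in G$ or $i$ is full.

Take the largest $k\le r$ such that $v_1\cdots v_k$ is a prefix of $\beta_i$, and write $\beta_i=v_1\cdots v_ky$. Triples of the first kind give $y\in A_{i\,i_k}$. Lemma 8(a) gives $y(t)=v_{k+1}\cdots v_r(z)$. There are four cases.

1. If $k=r$ and $z\in G$, then $t$ is a subterm of $z$, so $t\in G$.
2. If $k=r$ and $i_r$ is full, then $i$ is full by (2).
3. If $k<r$ and $y,v_{k+1}$ are incomparable, then $t\in G$.
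4. Otherwise $k<r$ and, by the maximality of $k$, $v_{k+1}=yv'$ for some $v'$. A triple of the second kind gives $v'\in B_{i\,i_{k+1}}$. Then $w=\gamma_iv'v_{k+2}\cdots v_r(z)$ has the required form. □

**The algorithm.** Let $S$ consist of the positive counterexamples received so far and all their subterms. Let $n'$ be 2 plus the total size of these counterexamples.

A pattern $v$ is *exposed* if it is the empty word or has two distinct instances in $S$. Suffixes of exposed patterns are exposed. By Lemma 8(c) there are at most $|S|^4+1$ exposed patterns, and they can be listed in polynomial time.

A *candidate* is any theory produced by the following choices.

1. Choose exposed patterns $V_1,\dots,V_{m+1}$.
2. Run the algorithm of Theorem 7 with bound $n'$. Use $V_j$ as the known suffix of $\gamma_j$, and the empty word as the known suffix of each $\beta_i$. Choose a set from the list, and let $B'_{ij}$ be the words that it labels $B_{ij}$.
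3. Take new unobservable predicates $q_1,\dots,q_{m+1}$, private to this candidate. Include the rule $q_j(x)\to v$ for each $v\in B'_{0j}$. Include $q_j(x)\to q_i(v)$ for each $v\in B'_{ij}$ with $i\ge1$. Omit any ill-formed clause.
4. Add one fact: an atom in $S$, or $q_i(t)$ for a term $t\in S$, or $q_i(x)$.

The learner repeatedly conjectures the union of all current candidates that entail none of the negative counterexamples received so far. This union is an ascending theory. Since the $q_i$ are private, it entails an example exactly when one of its candidates does.

**Theorem 10** *For every fixed $m\ge1$, the class $\mathcal R_m$ is learnable from equivalence queries in terms of ascending theories, in time $(nN)^{O(m^5)}$. In particular, it is pac-predictable. The same holds for theories with at most one variable per clause, one antecedent per rule and any number of rules, provided that each positive example has a proof using at most $m$ distinct rules.*

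**Proof:** The quotient system has $2m+1$ words and $O(m^2)$ labels. So the candidates can be computed in time $n'^{\,O(m^5)}$. They change only after a positive counterexample, and each negative counterexample removes at least one of them from the conjecture. It therefore suffices to show that there are $O(n^3)$ positive counterexamples.

After at most $n$ of them we have $n'>n$. Let $w$ be a later one, and let $S$ be the set just before $w$ arrives. Choose a section that entails $w$, and write $w=v_1\cdots v_r(z)$ as in Lemma 9.

In step 1, choose $V_j$ to be the longest exposed suffix of $\gamma_j$. By Theorem 7, some choice in step 2 makes each $B'_{ij}$ exactly the set of exposed words in $B_{ij}$. Interpret $q_i$ as $L_i$, and interpret the predicates of $T$ by $L_0$. By (2), this satisfies all the rules of step 3. If it also satisfies the fact in step 4, then the candidate entails no negative example, and so is part of the conjecture.

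Take the largest $k\le r$ such that $v_1,\dots,v_k$ are all exposed. Put $e=v_{k+1}\cdots v_r(z)$. By (2), $e\in L_{i_k}$.

Suppose that $e\in S$. Choose the fact $q_{i_k}(e)$, or $e$ itself if $k=0$. The resulting candidate is part of the conjecture and entails $w$, which is impossible. If $k=r$ and $i_r$ is full, the fact $q_{i_r}(x)$ gives the same contradiction.

Hence $e\notin S$, and $e$ enters $S$ with $w$. Moreover, one of the following holds.

- We have $k=r$, and $e=z$ belongs to $G$.
- We have $k<r$, and $e$ is a new instance of the unexposed pattern $v_{k+1}$.

The first event occurs at most $|G|=O(n^3)$ times. In the second, $v_{k+1}$ is one of at most $n$ suffixes of atoms of $T$. Each of these is exposed once it has gained two instances, so the second event occurs at most $2n$ times. □

The learner never determines the hidden words. It needs only the short list of effects that they could have.

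## 5. Increasing the Number of Variables or Antecedents

The number of rules must be fixed in Theorem 10, under the usual cryptographic assumptions. A finite automaton can be written with one rule per transition, and automata are cryptographically hard to predict [Kearns and Valiant, 1994]. We now show that the other two restrictions are needed as well. Relaxing either one lets a fixed set of rules run a hidden program on the example.

Let $\tau$ exchange 0 and 1 in $\mathbb Z_5$. Put $\delta(j,0)=j+1$ and $\delta(j,1)=\tau(j)+1$. Given bit strings $\eta,w$ of the same length $K$, define $j_0=0$ and $j_k=\delta(j_{k-1},\eta_k\cdot w_k)$. Say that $\eta$ *accepts* $w$ if $j_K=0$.

**Lemma 11** *There is a map $\xi\mapsto w(\xi)$ from $\{0,1\}^d$ to bit strings of a common length, computable in time polynomial in $d$ and $s$, with the following property. For every formula $f$ of size at most $s$, some $\eta$ accepts $w(\xi)$ exactly when $f(\xi)=1$.*

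**Proof:** Balance $\neg f$ to depth $O(\log s)$ [Spira, 1971], and apply the theorem of Barrington [1989]. This gives a sequence of at most $I$ instructions, where $I$ is a fixed polynomial in $s$. Each instruction applies one of two permutations of $\mathbb Z_5$, according to one bit of $\xi$. The product is the identity if $f(\xi)=1$ and a 5-cycle otherwise. So it fixes 0 exactly when $f(\xi)=1$.

An instruction is an unconditional permutation followed by one applied only if its bit is 1. Each of these is a product of at most ten transpositions of adjacent elements.

Five consecutive steps of $\delta$ with second argument 0 act as the identity. If only the $(i+1)$st has second argument 1, they exchange $-i$ and $1-i$. Take

$$w(\xi)=(1^5\,\xi_1^5\cdots\xi_d^5)^{20I},$$

where exponents denote repetition. In each of the $20I$ copies, setting one bit of $\eta$ performs any chosen adjacent transposition, either unconditionally or conditionally on a chosen bit of $\xi$. In unused copies, let $\eta$ be zero. □

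**Theorem 12** *If either of the following classes is pac-predictable, then so are Boolean formulas.*

*(a) The theories in $\mathcal R^{2,1}_{20}$ with one ground fact, one binary predicate, and function symbols of arity at most one.*

*(b) The theories in $\mathcal R^{1,2}_{15}$ with unary predicates and function symbols of arity at most one.*

**Proof:** We apply Fact 1, with $\eta$ and $w=w(\xi)$ from Lemma 11. We omit parentheses after unary function symbols, and $c$ is a constant.

(a) Use the unary function symbols $0,1,s_0,\dots,s_4$ and the theory

$$\begin{cases}
p(c,\ s_0\eta_1\cdots\eta_K\,c)\\
p(x,\ s_j\,a\,y)\to p(b\,x,\ s_{\delta(j,a\cdot b)}\,y) & j\in\mathbb Z_5,\ a,b\in\{0,1\}.
\end{cases}$$

The atoms derived in $k$ steps are $p(w'_k\cdots w'_1c,\ s_{j_k}\eta_{k+1}\cdots\eta_Kc)$, where $w'$ is any string of $k$ bits and $j_k$ is computed from $\eta$ and $w'$. So the example $p(w_K\cdots w_1c,\ s_0c)$ is positive exactly when $\eta$ accepts $w$.

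(b) Use the unary function symbols $f,g$ and the theory

$$\begin{cases}
q_0(g\,c)\\
e_{\eta_k\cdot b}(f^{2k+b}g\,x) & 1\le k\le K,\ b\in\{0,1\}\\
q_j(x)\to q_j(f\,x) & j\in\mathbb Z_5\\
q_{\delta(j,b)}(x)\wedge e_b(x)\to q_j(g\,x) & j\in\mathbb Z_5,\ b\in\{0,1\}.
\end{cases}$$

The example is $q_0(g f^{2+w_1}\,g f^{4+w_2}\cdots g f^{2K+w_K}\,g\,c)$. Read the rules backward from it. For $k\le K$, the term below the $k$th $g$ satisfies $e_b$ just for $b=\eta_k\cdot w_k$. So the goal reduces, without any choice, to $q_{j_K}(g\,c)$. Neither $e_0(c)$ nor $e_1(c)$ is true, so this goal holds exactly when $j_K=0$. □

In both constructions the examples are easy to classify once the theory is known. The hardness therefore does not come from the cost of deduction.

In (a), each variable stays in its own argument, so the variables are *stationary* in the sense of Frazier and Page. Their two positive results thus behave differently when rules are added. Predictability at arity one survives any fixed number of rules. At arity two it fails with twenty, unless Boolean formulas are predictable.

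Theorems 10 and 12 together give the classification.

**Corollary 13** *Assume that Boolean formulas are not pac-predictable. For all fixed $\nu,\alpha\ge1$ and $m\ge20$, the class $\mathcal R^{\nu,\alpha}_m$ is pac-predictable if and only if $\nu=\alpha=1$.*

## 6. Related Work

The closest work is that of Frazier and Page [1993]. Theorem 10 extends the predictability of $\mathcal H_1$ to any fixed number of rules, any number of facts, and arbitrary signatures. It does not subsume their classes of higher arity, whose clauses may have several variables. Over unary symbols, our rules are the productions of the regular canonical systems of Büchi [1964] and the prefix grammars of Frazier and Page [1994]. So prefix grammars with a fixed number of productions, of any length, are pac-predictable.

Miyano, Shinohara and Shinohara [2000] proved polynomial-time learnability for hereditary elementary formal systems with boundedly many clauses and bounds on their other structural parameters. Sakamoto, Hirata and Arimura [2003] studied these systems with queries. Heredity requires each argument of an antecedent to occur within an argument of the consequent, so every string used in a proof occurs in the example proved. Our theories need not have this property, and Theorem 7 takes its place.

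Cohen [1995a] learns a single closed recursive determinate clause of constant depth from equivalence queries. He can also learn a base clause alongside it, given an additional oracle. His negative results [Cohen, 1995b] include simulations of space-bounded machines that are similar in spirit to Theorem 12. Arias and Khardon [2002] allow any number of clauses, but use membership queries and restrict how the terms on the two sides of a clause are related. We know of no earlier polynomial-time algorithm that handles an arbitrary fixed number of interacting rules, each free to build and discard terms of unbounded depth, without further queries.

Several ingredients of our proofs are established. The closure in Section 4 is a form of saturation for pushdown systems [Büchi, 1964; Bouajjani et al., 1997]. Rule (1) is a labelled version of the cancellation step of Sardinas and Patterson [1953]. The treatment of one-variable terms as words, apart from finitely many exceptional ground terms, appears in [Seidl and Verma, 2008; Schulze Frielinghaus et al., 2017]. Adding candidates after positive counterexamples and discarding them after negative ones follows Shapiro [1983] and Ishizaka [1990]. The new ingredients are the Cut Lemma, with its telescoping count, and the shortcuts of Theorem 7.

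Three questions are not settled here. Our conjectures have more than $m$ rules, and we do not know whether $\mathcal R_m$ is learnable in terms of itself. Theorem 12(b) uses unboundedly many facts, so it does not decide the two-antecedent case when the number of facts is fixed too. Finally, we do not know how far the exponent $O(m^5)$ can be reduced.
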